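# Learning Minimal MDP Homomorphisms from Experience: An Algorithm and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP homomorphism is useful when its quotient is small. Biza and Platt's correctness theorem for Online Partition Iteration covers deterministic transitions and i.i.d. experience, and it does not control the size of the learned partition. We give an algorithm that converges almost surely to the *coarsest* valid partition of a stochastic MDP with a continuous state space, from i.i.d. experience or from one ergodic trajectory. If the minimal quotient is finite, the algorithm finds its exact states and actions after finitely many samples. It needs no continuity, separation gap or bound on the number of blocks. It uses a coverage condition and two outcomes per sampled pair, where the second outcome is free in deterministic MDPs. We characterize exactly which families of coverage conditions permit learning, and which families of boundary conditions can replace the second outcome.

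## 1 Introduction

An agent that knows which differences between situations matter can plan in a much smaller world than the one it observes. MDP homomorphisms [16] express this knowledge as a partition of the state-action pairs. Pairs in one block earn the same reward and have the same effect, and the blocks form a quotient MDP. The partition into singletons always qualifies and saves nothing, so the object worth learning is the coarsest valid partition.

Biza and Platt [4] learn partitions from experience with Online Partition Iteration. Their main theorem states that, with deterministic transitions, i.i.d. data and a nearest neighbor classifier, the output becomes a valid partition of the observed pairs in the limit. It makes no claim of minimality, and a toy problem shows that minimality can fail.

Take states in $[0,1]$, two actions that leave the state unchanged, and reward $1$ exactly when $s>1/2$. Two blocks suffice. Sample $n$ pairs uniformly. With probability tending to $e^{-6}/4$, exactly two samples fall within $3/n$ of $1/2$: one in $(1/2-1/n,1/2)$ with the first action, and one in $(1/2,1/2+1/n)$ with the second. Under the metric $|s-\tilde s|+\mathbf 1\{a\ne\tilde a\}$, the classifier then predicts that the left sample's state offers both rewards. The algorithm creates a third block and never removes it.

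Biza and Platt report such phantom blocks in their experiments and suppress them with tuned thresholds. Choosing the thresholds is hard, because real blocks can be arbitrarily rare and classification errors can decay arbitrarily slowly. We compute the thresholds from the data and determine when any learner can succeed. Our contributions are as follows.

**#1:** We introduce Certified Partition Iteration (Section 4) and prove that it converges to the coarsest valid partition, whether that partition is finite or not (Theorem 1). The MDP may be stochastic, and the data may be a single trajectory with no mixing rate. When every pair has positive probability, as assumed in [4], ordinary i.i.d. transitions suffice (Corollary 1).

**#2:** When the minimal quotient is finite, the algorithm eventually returns its exact structure. In a deterministic MDP it eventually returns the quotient itself. For i.i.d. data, the probability of a wrong structure can be made to decay at any prescribed rate $e^{-o(n)}$. No learner attains an exponential rate on every instance (Proposition 1).

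**#3:** We prove two matching converses (Section 6). A family of coverage conditions permits learning if and only if it has a common envelope, even for deterministic MDPs. The same criterion decides which families of boundary conditions permit learning from single outcomes.

## 2 Background

### 2.1 Reinforcement learning

The state space $S$ is a Borel subset of a complete separable metric space, with a given dense sequence $z_1,z_2,\dots\in S$. The action set $A$ is finite, and $\Phi=S\times A$. A state with fewer actions can repeat one of them.

Executing a pair $x\in\Phi$ produces an *outcome* $(r,s')\in[0,1]\times S$ from a Borel kernel. We write $R(x)$ for the mean reward and $P(x,\cdot)$ for the law of $s'$. The MDP is *deterministic* if the outcome is a function of $x$. Unbounded nonrandom rewards can be mapped injectively into $[0,1]$ without affecting which partitions are valid.

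The $t$-th record of experience contains a pair $x_t=(s_t,a_t)$ and an outcome $(r_t,s_t')$, drawn from the kernel at $x_t$ given the past. Experience is *paired* if the record also contains a second, conditionally independent outcome $(\tilde r_t,\tilde s'_t)$. In a deterministic MDP, copying the first outcome makes the experience paired. We write $\mu_n$ for the empirical law of $x_1,\dots,x_n$.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(y)\ge y$.

We consider two kinds of experience. In both, the constant $C$ and the law $\mu$ are unknown, and $\rho=\int P(x,\cdot)\,\mu(dx)$.

**(I) Independent samples.** Each $x_t$ has law $\mu$ and is independent of the past. For every action $a$ and Borel set $E\subseteq S$,
$$\mu(E\times A)+\rho(E)\le C\,\omega\big(\mu(E\times\{a\})\big).\tag{1}$$

**(T) One trajectory.** We have $s_{t+1}=s'_t$. Given the past and $s_t$, every action has probability $\pi_t(a)\ge1/C$. For every Borel set $D\subseteq\Phi$, almost surely $\mu_n(D)\to\mu(D)$, and $D$ is visited only finitely often if $\mu(D)=0$.

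Condition (1) allows heavy-tailed density ratios. Suppose the measure on its left side has a density in $L^p$ with respect to each $\mu(\cdot\times\{a\})$, for some unknown $p>1$. By Hölder's inequality, (1) then holds with the single modulus $y+\sum_{i\ge1}2^{-i}\min(1,y^{1/i})$.

The last requirement in (T) holds for every stationary ergodic process. Under (T), the martingale strong law gives $\rho(E)=\mu(E\times A)\le C\mu(E\times\{a\})$. So (1) holds with constant $2C$ for every modulus.

### 2.2 Abstraction with MDP homomorphisms

**Definition 2** ([16, 4]). For a partition $B$ of $\Phi$, let $B(s)$ be the set of blocks that meet $\{s\}\times A$. The *projection* $B|S$ groups states with equal $B(s)$. The partition is *reward respecting* if $R$ is constant on its blocks. It has the *stochastic substitution property* (SSP) if $P(\cdot,E)$ is constant on its blocks for every Borel set $E$ that is a union of blocks of $B|S$.

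We call a reward respecting SSP partition *valid*. A coarsest valid partition $B^*$ exists (Lemma 1).

**Definition 3.** An *instance* is an MDP together with $\mu$. It has a *finite quotient* if finitely many blocks of $B^*$ carry all the mass of $\mu$. In that case $K$ denotes the number of blocks of positive mass. The states of the *minimal quotient* $Q^*$ are the blocks $c$ of $B^*|S$ with $\mu(c\times A)>0$. Its actions at $c$ are the members of $B^*(s)$ for $s\in c$. An action $b$ has reward $R(x)$ and moves to $c'$ with probability $P(x,c')$, for any $x\in b$.

**Definition 4.** For a law $\nu$ on $\Phi$, the distance $\Delta_\nu(B,B')$ is the probability that two independent draws from $\nu$ share a block in exactly one of $B$ and $B'$.

This distance satisfies the triangle inequality. If two labelings differ on a set of mass at most $e$, their partitions are within $2e$.

We use two published results.

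**Blackwell's theorem** [5]. If $\mathcal G$ is a countably generated sub-$\sigma$-algebra of a standard Borel space, then every Borel set that is a union of atoms of $\mathcal G$ belongs to $\mathcal G$.

**Pinelis's inequality** [15, Theorem 3.5]. If $X_1,\dots,X_n$ are martingale differences in a Euclidean space of any dimension and $\|X_t\|\le2$, then $\Pr(\|\frac1n\sum_tX_t\|>\varepsilon)\le2e^{-n\varepsilon^2/8}$.

## 3 Related Work

Givan, Dean and Greig [9] minimize a known finite MDP by partition refinement. Ravindran [16] develops the homomorphism version, and Taylor et al. [17] give it a metric form. Wolfe and Barto [18] and Biza and Platt [4] learn homomorphisms from experience. Our loop of fitting, projecting and splitting comes from [4], as does the idea of discarding small blocks.

The closest minimality result we know is that of Lehnert, Frank and Littman [14]. They prove convergence to a maximally compressed reward-predictive representation, using clustering thresholds that must be chosen between the prediction error and the separation of the true clusters. Du et al. [8] and Jedra et al. [11] obtain finite-sample guarantees for block MDPs, in which the law of an observation depends only on its latent state. Zhang and Wang [19] recover lumpable partitions of finite chains. Jiang et al. [12] select among given candidate abstractions. Our guarantee is asymptotic, and it uses none of these structural assumptions.

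Several of our tools are borrowed. Estimating a squared error from two outcomes is the double sampling device of Baird [2]. Barber [3] shows that single responses do not support shrinking distribution-free error bars in binary regression, and Johnson et al. [13] show that paired responses escape this obstacle. Nearest-prototype estimation in metric spaces is studied by Györfi and Weiss [10]. Rounding on a randomly shifted grid is standard, and the measure-theoretic step in Lemma 1 follows the theory of labelled Markov processes [7]. Our lower bounds use diagonal constructions in the tradition of [1, 6]. The new results are the recovery theorem for minimal homomorphisms and the two characterizations of when recovery is possible.

## 4 Methods

We first describe a refinement procedure for a known MDP (Subsection 4.1). We then imitate it from data while maintaining bounds on the error (Subsection 4.2). These bounds determine how many rounds to run and which blocks to discard (Subsection 4.3).

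### 4.1 Abstraction with a known model

Draw independent uniform *shifts* $u_0,u_1,\ldots\in(0,1)$ once, independently of the data. Let $\mathrm{rd}_j(y)=\lfloor2^jy+u_j\rfloor$, applied coordinatewise to vectors. Let $\mathrm{mar}_j(v)$ be the smallest distance from a coordinate of $v$ to a discontinuity of $\mathrm{rd}_j$. This margin is 1-Lipschitz, and $\|v-v'\|<\mathrm{mar}_j(v)$ implies $\mathrm{rd}_j(v)=\mathrm{rd}_j(v')$.

Write $\chi(c)$ for the one-hot vector of $c$. Starting from a constant label $g_0$, define
$$f_j(s)=\{g_j(s,a):a\in A\},\qquad \varphi_j(r,s')=\frac{\big(r,\chi(f_1(s')),\dots,\chi(f_j(s'))\big)}{j+1},$$
$$\eta_j(x)=\mathbb E[\varphi_j(r,s')\mid x],\qquad g_{j+1}(x)=\big(g_j(x),\mathrm{rd}_j(\eta_j(x))\big).$$

The label $g_j$ lies in a finite set $L_j$ that does not depend on the MDP, and $\chi(f_j)$ has one coordinate for each subset of $L_j$. Let $B_j$ be the partition defined by $g_j$.

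Note that $f_j(s)$ determines $f_i(s)$ for $i\le j$. For fixed $j$, all vectors of the form $\varphi_j$, and all averages of them, have norm at most $1$. Their mutual distances are at most $\sqrt{2j+1}/(j+1)\le1$.

### 4.2 Partitioning algorithm

Fix a modulus $\omega$ and tolerances $\varepsilon_n\to0$ with $n^{-1/3}\le\varepsilon_n\le1$. At resolution $m$, assign each state to the nearest of $z_1,\dots,z_m$, breaking ties by index. This divides $S$ into at most $m$ *cells*. A *bin* is a cell combined with an action. All learned labels are constant on bins.

**Algorithm 1: Refine$(k,m)$.** Set $\xi=16|A|m^2\varepsilon_n$, $\hat g_0=g_0$, $e_0=0$ and $d_0=k\,\omega(\xi)$. Throughout, $\hat f_j$ and $\hat\varphi_j$ are obtained from the learned labels by the formulas for $f_j$ and $\varphi_j$. For $j=0,\dots,k-1$:

1. *Project.* Compute $Y_t=\hat\varphi_j(r_t,s_t')$ and $\tilde Y_t=\hat\varphi_j(\tilde r_t,\tilde s_t')$.
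2. *Fit.* On each bin, let $\hat\eta_j$ be the average of those $Y_t$ for which $x_t$ lies in the bin. Use $Y_1$ on empty bins.
3. *Split.* Set $\hat g_{j+1}=(\hat g_j,\mathrm{rd}_j(\hat\eta_j))$.
4. *Certify.* Compute
$$v_j=\frac1n\sum_t\big\langle Y_t-\hat\eta_j(x_t),\,\tilde Y_t-\hat\eta_j(x_t)\big\rangle,\qquad w_j=2\big(\max(v_j,0)+\xi+d_j\big),$$
$$e_{j+1}=e_j+\min_{1\le i\le n}\Big[\mu_n\{\mathrm{mar}_j(\hat\eta_j)\le1/i\}+i^2w_j\Big],\qquad d_{j+1}=k\,\omega(e_{j+1}+\xi).$$

The numbers $w_j$, $e_j$ and $d_j$ will bound the regression error, the fraction of mislabeled pairs and the fraction of mislabeled states. The parameter $k$ is both the number of rounds and a guess at the unknown coverage constant.

### 4.3 Removing phantom blocks

**Algorithm 2: Certified Partition Iteration.**

1. Run Refine$(k,m)$ for all $1\le k,m\le n$.
2. In each run, call a value of $\hat f_k$ *heavy* if its frequency among $s_1,\dots,s_n$ exceeds $d_k$. Let $\ell$ be the total frequency of the other values. The run *passes* if $d_k+\ell\le1/k$.
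3. Select a passing run with the largest $k$, denoted $k_n$, breaking ties by the smallest $m$. If no run passes, return a single block.
4. Fix a cell whose value is heavy. One exists because $\ell<1$. Copy its labels, action by action, to every cell whose value is not heavy. Call the resulting labeling $\hat g$, its projection $\hat f$ and its partition $\hat B_n$.
5. Return $\hat B_n$ and a quotient $\hat Q_n$. The states of $\hat Q_n$ are the heavy values, and the actions at a state are its elements. The reward and transition probabilities of an action $b$ are the average of $(r_t,\chi(\hat f(s'_t)))$ over records with $\hat g(x_t)=b$, and are arbitrary if there are none.

For a deterministic MDP, the *majority version* of step 5 uses the most frequent value in place of the average.

At most $m|A|$ labels occur in a round, and coordinates of unused state labels are zero. With sparse vectors, the algorithm takes polynomially many arithmetic operations, roundings, distance computations and evaluations of $\omega$, in terms of $n$ and $|A|$.

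## 5 Proof of Correctness

Four lemmas lead to the main theorem. The first identifies the limit of the procedure for a known model.

**Lemma 1.**

(a) The common refinement $B^*$ of $B_0,B_1,\dots$ is the coarsest valid partition.

(b) For almost every choice of shifts, $\mathrm{mar}_j(\eta_j)>0$ holds $\mu$-almost everywhere for every $j$.

(c) Suppose (1) holds and the quotient is finite. Then $Q^*$ has finitely many states, and their union $S^\circ$ satisfies $\mu(S^\circ\times A)=\rho(S^\circ)=1$. The actions of $Q^*$ are exactly the $K$ blocks of positive mass.

*Proof.* (a) Let $B$ be valid and suppose it refines $B_j$. Then $B|S$ refines $B_i|S$ for $i\le j$. So $\eta_j$ is constant on the blocks of $B$, and $B$ refines $B_{j+1}$. By induction, every valid partition refines $B^*$.

Now let $x$ and $y$ share a block of $B^*$, and let $c$ be a block of $B_i|S$. For every $j\ge i$, both $|R(x)-R(y)|$ and $|P(x,c)-P(y,c)|$ are at most $(j+1)2^{-j}$. Hence both are zero. The partitions $B_i|S$ are nested, so $P(x,\cdot)$ and $P(y,\cdot)$ agree on $\mathcal G=\sigma(f_1,f_2,\dots)$.

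The atoms of $\mathcal G$ are the blocks of $B^*|S$. Indeed, $B^*(s)=B^*(\tilde s)$ implies $f_j(s)=f_j(\tilde s)$ for all $j$. Conversely, suppose these equalities hold and fix $a$. The sets $\{\tilde a:g_j(\tilde s,\tilde a)=g_j(s,a)\}$ are finite, nonempty and decreasing, so they have a common element. By symmetry, $B^*(s)=B^*(\tilde s)$. Blackwell's theorem now gives the SSP.

(b) The function $\eta_j$ does not depend on $u_j$. For each $x$, only finitely many values of $u_j$ give margin zero. Apply Fubini's theorem.

(c) Let $N_a$ be the set of states $s$ for which $(s,a)$ lies in no block of positive mass. Then $\mu(N_a\times\{a\})=0$. By (1), $N=\bigcup_aN_a$ satisfies $\mu(N\times A)=0$. The set $N$ is a union of state blocks, and at most $2^K$ state blocks lie outside it. Thus $S^\circ$ is disjoint from $N$ and $\mu(S^\circ\times A)=1$. Another use of (1) gives $\rho(S^\circ)=1$. Finally, every block of positive mass meets $S^\circ\times A$. ∎

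From now on we fix shifts that satisfy (b), and we assume paired experience satisfying (I) or (T). For vectors $h_1,\dots,h_n$, put $\|h\|_n^2=\frac1n\sum_t\|h_t\|^2$. A function on $\Phi$ is identified with its values at $x_1,\dots,x_n$. Averaging within bins is an orthogonal projection $\Pi$ for this norm, and $\hat\eta_j=\Pi Y$.

Let $\bar\eta_j(x)$ be the integral of the learned function $\hat\varphi_j$ against the outcome kernel at $x$. Also define
$$\sigma_n(E)=\frac1n\sum_t\big[\mathbf 1_E(s_t)+\mathbf 1_E(s'_t)+P(x_t,E)\big],\qquad C'=|A|(3C+1).$$

The next lemma holds simultaneously for all labelings of the bins. This lets the algorithm reuse the same data in every round.

**Lemma 2.** There are events $G_n$ with $\Pr(G_n^c)=O(n^3)e^{-n\varepsilon_n^2/8}$ on which the following statements hold for all $j,m\le n$.

(a) In round $j$ of every run at resolution $m$,
$$\big|v_j-\|\hat\eta_j-\bar\eta_j\|_n^2\big|\le\xi,\qquad\|\Pi(Y-\bar\eta_j)\|_n^2\le\xi.$$

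(b) Let $g:\Phi\to L_j$ be constant on bins, and let $f(s)=\{g(s,a):a\in A\}$. Then
$$\sigma_n\{f\ne f_j\}\le C'\omega\big(\mu_n\{g\ne g_j\}+\xi\big).$$
Under (I), also $\mu\{g\ne g_j\}\le\mu_n\{g\ne g_j\}+\xi$.

*Proof.* We list $O(n^3)$ martingale difference sequences of norm at most $2$, none of which depends on learned labels. Let $G_n$ be the event that all their averages have norm at most $\varepsilon_n$. Pinelis's inequality gives the probability bound.

(a) Let $W_t=(r_t,\chi(\text{cell of }s'_t))\in[0,1]^{m+1}$. Let $\bar W_t$ be its conditional mean given $x_t$, and put $Z_t=W_t-\bar W_t$. Define $\tilde Z_t$ in the same way from the second outcome. For all coordinates $i,i'$ and bins $D$, list the sequences
$$Z_{t,i}\tilde Z_{t,i'},\quad Z_{t,i}\bar W_{t,i'},\quad\tilde Z_{t,i}\bar W_{t,i'},\quad Z_{t,i}\mathbf 1_D(x_t),\quad\tilde Z_{t,i}\mathbf 1_D(x_t).$$
The first has conditional mean zero because the two outcomes are conditionally independent.

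The learned state labels are constant on cells. Hence there is a data-dependent matrix $\Lambda$, with columns of norm at most $1$, such that
$$\bar\eta_j(x_t)=\Lambda\bar W_t,\qquad Y_t=\bar\eta_j(x_t)+\Lambda Z_t,\qquad\tilde Y_t=\bar\eta_j(x_t)+\Lambda\tilde Z_t.$$
It follows that $v_j-\|\hat\eta_j-\bar\eta_j\|_n^2$ is the average of
$$\langle\Lambda Z_t,\Lambda\tilde Z_t\rangle+\langle\Lambda(Z_t+\tilde Z_t),\Lambda\bar W_t\rangle-\langle\Lambda(Z_t+\tilde Z_t),\hat\eta_j(x_t)\rangle.$$
Expand in the listed sequences. Every coefficient has absolute value at most $1$, so the total is at most $[3(m+1)^2+2(m+1)m|A|]\varepsilon_n\le\xi$ in absolute value.

Next, $\psi=\Pi(\Lambda Z)$ is constant on bins, with values of norm at most $1$. Therefore
$$\|\psi\|_n^2=\frac1n\sum_t\langle\Lambda Z_t,\psi_t\rangle\le(m+1)m|A|\varepsilon_n\le\xi.$$

(b) For each $m,j,a$, let $h(s)=\big(1,\chi(\text{cell of }s,\ g_j(s,a))\big)$. List the sequence $h(s'_t)-\int h\,dP(x_t,\cdot)$. Under (I), also list the centered versions of $h(s_t)$, $h(s'_t)$ and $\mathbf 1\{a_t=a\}h(s_t)$. Under (T), also list $(\mathbf 1\{a_t=a\}-\pi_t(a))h(s_t)$.

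Let $F_a=\{s:g(s,a)\ne g_j(s,a)\}$. Its indicator is the first coordinate of $h$ minus at most $m$ other coordinates, one for each cell. Replacing $h$ by $\mathbf 1_{F_a}$ in any of these sequences therefore gives an average of size at most $\sqrt{m+1}\,\varepsilon_n\le\xi/(8|A|)$.

Under (I), this gives $\mu(F_a\times\{a\})\le\mu_n(F_a\times\{a\})+\xi/|A|$. Summing over $a$ proves the last claim of the lemma. By (1), it also gives
$$\sigma_n(F_a)\le\mu(F_a\times A)+2\rho(F_a)+\xi\le2C\omega\big(\mu_n(F_a\times\{a\})+\xi\big)+\xi.$$
Under (T), the identity $s'_t=s_{t+1}$ and the bound $\pi_t(a)\ge1/C$ give
$$\sigma_n(F_a)\le3\mu_n(F_a\times A)+\frac2n+\frac\xi8\le3C\big(\mu_n(F_a\times\{a\})+\xi\big)+\xi.$$
Since $\omega(y)\ge y$, both cases yield $\sigma_n(F_a)\le(3C+1)\,\omega(\mu_n\{g\ne g_j\}+\xi)$. Now use $\{f\ne f_j\}\subseteq\bigcup_aF_a$. ∎

Let $k_0=\lceil C'\rceil+1$. Once the guess $k$ reaches $k_0$, all the computed bounds are correct.

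**Lemma 3.** On $G_n$, every run with $k\ge k_0$ satisfies
$$\mu_n\{\hat g_j\ne g_j\}\le e_j,\qquad\sigma_n\{\hat f_j\ne f_j\}\le d_j-\xi\qquad(0\le j\le k).\tag{2}$$
For $j<k$ it also satisfies $\|\bar\eta_j-\eta_j\|_n^2\le d_j$ and, for every $\psi$ that is constant on bins,
$$\|\hat\eta_j-\eta_j\|_n\le\sqrt\xi+\sqrt{d_j}+\|\psi-\eta_j\|_n.\tag{3}$$

*Proof.* The first bound in (2) is trivial for $j=0$. Assume it for $j$. Lemma 2(b) gives the second bound, because
$$C'\omega(e_j+\xi)\le(k-1)\,\omega(e_j+\xi)\le d_j-\xi.$$

The functions $\hat\varphi_j$ and $\varphi_j$ agree wherever $\hat f_j=f_j$. Hence $\|\bar\eta_j(x)-\eta_j(x)\|\le P(x,\{\hat f_j\ne f_j\})$, which gives $\|\bar\eta_j-\eta_j\|_n^2\le d_j$. Inequality (3) follows from Lemma 2(a) and the decomposition
$$\hat\eta_j-\eta_j=\Pi(Y-\bar\eta_j)+\Pi(\bar\eta_j-\eta_j)+(\Pi\eta_j-\eta_j).$$
Lemma 2(a) also gives
$$\|\hat\eta_j-\eta_j\|_n^2\le2\|\hat\eta_j-\bar\eta_j\|_n^2+2d_j\le w_j.\tag{4}$$

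Suppose $\hat g_j(x)=g_j(x)$ but $\hat g_{j+1}(x)\ne g_{j+1}(x)$. For each $i$, either $\mathrm{mar}_j(\hat\eta_j(x))\le1/i$ or $\|\hat\eta_j(x)-\eta_j(x)\|>1/i$. By (4) and Markov's inequality, the second case has $\mu_n$-mass at most $i^2w_j$. Minimizing over $i$ completes the induction. ∎

It remains to show that runs with large $k$ pass. Call a sequence of events $H_n$ *typical* if there are $\gamma>0$ and finitely many Borel sets $D$ such that, for all large $n$, $H_n$ holds whenever $G_n$ holds and $|\mu_n(D)-\mu(D)|\le\gamma$ for each of these sets.

Finite intersections of typical sequences are typical. By Borel–Cantelli and the convergence of $\mu_n(D)$, typical events almost surely hold for all large $n$. Under (I), Hoeffding's inequality shows that they fail with probability at most $e^{-n\varepsilon_n^2/9}$ for large $n$. By approximation with simple functions, the empirical mean of a fixed bounded Borel function is typically within any fixed distance of its $\mu$-mean.

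**Lemma 4.** For every $k\ge k_0$ there is an $m$ such that Refine$(k,m)$ typically passes.

*Proof.* Fix $k$. Call a nonnegative quantity that depends on $m$ and the data *negligible* if, for every $\tau>0$ and all sufficiently large fixed $m$, it is typically at most $\tau$. Sums, constant multiples, squares, square roots and $\omega$ preserve this property. So does passing to a quantity that is smaller on $G_n$. Both $\xi$ and $e_0$ are negligible.

Suppose $e_j$ is negligible, so that $d_j$ is too. Let $\psi_m$ be the $\mu$-average of $\eta_j$ on each bin, and zero on null bins. This is the best approximation in $L^2(\mu)$ that is constant on bins.

We have $\int\|\psi_m-\eta_j\|^2d\mu\to0$. To see this, recall that bounded functions that are Lipschitz in $s$ are dense in $L^2(\mu)$. Evaluating such a function at the nearest of $z_1,\dots,z_m$ gives approximations that are constant on bins and converge boundedly at every point.

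Thus $\|\psi_m-\eta_j\|_n$ is negligible. By (3), so is $\|\hat\eta_j-\eta_j\|_n$. Lemmas 2(a) and 3 give $v_j\le2\|\hat\eta_j-\eta_j\|_n^2+2d_j+\xi$, so $w_j$ is negligible.

Given $\tau>0$, use Lemma 1(b) to choose $i$ with $\mu\{\mathrm{mar}_j(\eta_j)\le2/i\}<\tau/2$. The margin is 1-Lipschitz, so for $n\ge i$,
$$e_{j+1}\le\mu_n\{\mathrm{mar}_j(\eta_j)\le2/i\}+e_j+i^2\|\hat\eta_j-\eta_j\|_n^2+i^2w_j.$$
The first term is typically at most $\tau/2$, and the remaining sum is negligible. Hence $e_{j+1}$ is negligible.

By induction, $d_k$ is negligible. So is $\ell\le2^{|L_k|}d_k$. Take $\tau=1/k$ for their sum. ∎

**Theorem 1 (Correctness).** Let the experience be paired. Suppose it satisfies (I) with the modulus given to Algorithm 2, or satisfies (T). For almost every choice of shifts, the following hold.

(a) With probability one, $\Delta_{\mu_n}(\hat B_n,B^*)\to0$. Under (I), also $\Delta_\mu(\hat B_n,B^*)\to0$.

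(b) Suppose the quotient is finite. With probability one, for all large $n$ the output has the *correct structure*: $\hat B_n$ has exactly $K$ blocks, and $\hat Q_n$ has the same states and available actions as $Q^*$, up to renaming. The rewards and transition probabilities of $\hat Q_n$ converge almost surely to those of $Q^*$. In a deterministic MDP, the majority version almost surely equals $Q^*$ for all large $n$.

(c) Under (I) with a finite quotient, the structure is wrong with probability at most $e^{-n\varepsilon_n^2/9}$ for all large $n$.

*Proof.* By Lemma 4, the event $k_n\ge k$ is typical for each fixed $k$. So $k_n\to\infty$ almost surely. Work on $G_n$ with $k_n\ge k_0$. The selected run has $e_{k_n}+\xi\le d_{k_n}\le1/k_n-\ell$. Lemmas 3 and 2(b) therefore give
$$\mu_n\{\hat g\ne g_{k_n}\}+\xi\le1/k_n,\qquad\sigma_n\{\hat f\ne f_{k_n}\}\le C'\omega(1/k_n).\tag{5}$$

(a) By (5), $\Delta_{\mu_n}(\hat B_n,B_{k_n})\le2/k_n$. Under (I), Lemma 2(b) gives the same bound for $\Delta_\mu$. The equivalence relations of the $B_j$ decrease to that of $B^*$, so $\Delta_\mu(B_j,B^*)\to0$. This proves the claim for $\mu$.

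For $\mu_n$, fix $j$. Once $k_n\ge j$,
$$\Delta_{\mu_n}(B_{k_n},B^*)\le\sum_{b\in B_j}\mu_n(b)^2-\sum_{b\in B^*}\mu_n(b)^2.$$
The first sum is finite and converges. Apply Fatou's lemma to the second sum, restricted to the countably many blocks of positive $\mu$-mass. The limit superior of the right side is then at most $\Delta_\mu(B_j,B^*)$. Let $j\to\infty$.

(b) Let $p>0$ be the smallest mass $\mu(c\times A)$ of a state of $Q^*$. Choose $k_1\ge\max(k_0,4/p)$ so that $g_{k_1}$ separates the $K$ blocks of positive mass. Typically, $k=k_n\ge k_1$ and every state of $Q^*$ has empirical frequency above $p/2$. Then $f_k$ assigns distinct values to the states of $Q^*$. Call these values *true*.

By (2), each true value has frequency above $p/2-d_k\ge d_k$ under $\hat f_k$, so it is heavy. Any other value has frequency at most
$$d_k-\xi+\mu_n\big((S\setminus S^\circ)\times A\big).$$
By Lemma 1(c), the last term is almost surely zero under (I). Under (T) it is almost surely $O(1/n)$, and hence eventually below $\xi$, since $\xi\ge n^{-1/3}$. So the heavy values are exactly the true values.

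After step 4, the labels in use are exactly the elements of the heavy values. By Lemma 1(c), these are the labels of the $K$ blocks of positive mass. The structure is therefore correct.

By (5), only a vanishing fraction of records have a wrong label on $x_t$ or on $s'_t$. Each of the $K$ blocks has positive limiting frequency, so these records do not affect the limits in step 5. With correct labels, the averages converge to the parameters of $Q^*$ by the martingale strong law, because $R$ and $P(\cdot,c)$ are constant on each block. In a deterministic MDP, each block has a single abstract outcome. Its observed frequency tends to one, so the majority version eventually selects it.

(c) Under (I), the proof of correct structure used only typical events and an event of probability one. ∎

Read literally, the assumption of [4] that every pair has positive probability makes $\Phi$ countable. In that setting we can drop determinism and obtain minimality without paired outcomes or condition (1).

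**Corollary 1.** Let $\Phi$ be countable. Let the experience be unpaired and i.i.d., with every pair having positive probability. There is a learner for which the following holds almost surely: for any $x,y\in\Phi$ and all large $n$, it groups $x$ with $y$ if and only if $B^*$ does. If $B^*$ is finite, the conclusions of Theorem 1(b) also hold.

*Proof.* Give $S$ the discrete metric. By waiting for the next occurrence of a chosen pair, we obtain a fresh independent outcome of that pair in finite time. The data stream therefore acts as a simulator.

Build a record as follows. Read a fresh state from the stream. Repeatedly stop with probability $1/2$, and otherwise advance the state by simulating a uniformly random action. At the final state, choose a uniform action and simulate two outcomes.

These records are i.i.d. and paired. Their state law $\nu$ and next-state law $\rho'$ satisfy $\nu=\frac12\mu(\cdot\times A)+\frac12\rho'$. So (1) holds with $\omega(y)=y$ and $C=3|A|$, and every pair still has positive mass. The number of completed records tends to infinity. Apply Theorem 1 to them. An error on a fixed $x,y$ contributes a fixed positive amount to $\Delta$, so it occurs only finitely often. ∎

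In continuous spaces, a weak condition on the block boundaries can replace the second outcome. For an instance with a finite quotient, define the *roughness* $\beta(m)$ as the least $\mu$-mass mislabeled by any assignment of bins at resolution $m$ to the $K$ blocks. A *rate* is a positive nonincreasing sequence that tends to zero.

**Corollary 2.** Assume (I), a finite quotient, and $\beta=O(\alpha)$ for a given rate $\alpha$. Then Theorem 1 holds for unpaired experience if Algorithm 1 uses $w_j=3(2\xi+d_j+k\alpha(m))$.

*Proof.* Remove from $G_n$ the sequences that involve second outcomes. For each $m\le n$, add the centered indicator of the error set of an optimal assignment. Increase $k_0$ so that $\beta\le k_0\alpha$.

The function $\eta_j$ is constant on blocks of $B^*$. The optimal assignment therefore yields a function $\psi$, constant on bins, with $\|\psi-\eta_j\|_n^2\le\beta(m)+\varepsilon_n\le k\alpha(m)+\xi$. Now (3) implies (4). In Lemma 4, the new $w_j$ is negligible whenever $d_j$ is. These were the only two uses of $v_j$. ∎

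For example, $\alpha(m)=1/\log(m+1)$ covers every polynomial decay of $\beta$, with unknown exponent and constant.

## 6 Limits of Learning

We now ask three questions.

1. How far can the coverage condition be weakened?
2. When can the second outcome be omitted?
3. Can the failure probability decay exponentially?

In this section the experience is i.i.d. A *learner* is any measurable, possibly randomized, rule that maps $n$ records to a partition. It *converges* on an instance if $\Delta_\mu(\hat B_n,B^*)\to0$ in probability. It *counts* on an instance if $\Pr(|\hat B_n|=K)\to1$. Each requirement is weaker than the corresponding conclusion of Theorem 1.

### 6.1 Coverage

An *envelope* of a set $\Omega$ of moduli is a modulus $\omega^*$ such that every $\omega\in\Omega$ satisfies $\omega(y)=O(\omega^*(y))$ as $y\to0$.

**Theorem 2.** Let $\Omega$ be a nonempty set of moduli. Consider the instances that satisfy (1) for some $\omega\in\Omega$ and some $C$.

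(a) If $\Omega$ has an envelope, one algorithm achieves the conclusions of Theorem 1 on all of them from paired experience.

(b) Otherwise, there is a space $S\subset\mathbb R$ with three actions on which no learner converges on all such instances, and no learner counts on all of them. This remains true for deterministic instances with finite quotients and with $\mu$ of full support.

*Proof.* For (a), note that $\omega/\omega^*$ is bounded on $(0,1]$, and run Algorithm 2 with $\omega^*$. For (b), we assume that a learner converges on all the instances in question, or counts on all of them, and we construct an envelope.

*The instances.* Let $S=[0,1)\cup[2,3)\cup\{4\}$ and $A=\{0,1,2\}$. An instance is given by Borel sets $U,V\subseteq[0,1)$ and a law $\lambda$ on $[0,1)$.

- From $s\in[0,1)$, action $a\in\{0,1\}$ leads to $(s+a)/2$. Action $2$ leads to $4$ if $s\in U$, and to $s+2$ otherwise.
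- From every other state, all actions lead to $4$.
- The reward is $1$ at states in $2+V$ and $0$ elsewhere.
- Under $\mu$, the action is uniform and independent of the state. With probability $1/3$ each, the state is uniform on $[0,1)$, is $2$ plus a draw from $\lambda$, or equals $4$.

On $[0,1)\cup\{4\}$, the left side of (1) has bounded density with respect to each $\mu(\cdot\times\{a\})$. On a set $2+E$, it is at most $\lambda(E)+\mathrm{Leb}(E)$, while $\mu((2+E)\times\{a\})=\lambda(E)/9$. By concavity of $\omega$, condition (1) holds whenever
$$\mathrm{Leb}(E)\le\text{const}\cdot\omega(\lambda(E))\quad\text{for all Borel }E\subseteq[0,1).\tag{6}$$

Call an instance *plain* if $V=U$ is countable. No transition then enters a rewarding state. So $B^*$ is the partition by reward and has at most two blocks.

To *mark* a plain instance, add to $V$ an interval $J=[p,2p)$ that is disjoint from $U$, where $p\le1/2$ is a power of two and $\lambda(J)>0$. The marked instance has a finite quotient. A finite valid partition groups pairs over $[0,1)$ by action and by dyadic interval of length $p$, and groups the remaining pairs by reward.

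In the marked instance, every state in $[0,1)$ can reach $J$ and then a reward. Equivalent pairs of a deterministic MDP can produce the same reward sequences, by induction on the length. Hence no pair in $[0,1)\times\{0\}$ is equivalent to $(4,0)$, and $K\ge3$.

For a learner that counts, let $H_n$ be the event that it outputs at least three blocks. For a learner that converges, let $H_n$ be the event that it groups less than half of $[0,1)\times\{0\}$ with $(4,0)$. Whenever the learner succeeds on an instance, $\Pr(H_n)$ tends to $1$ if the instance is marked, and to $0$ if it is plain.

*The construction.* We build a plain instance $I_\Gamma$ for every set $\Gamma$ of positive integers. Start with $n_0=p_0=1$, and let $I_\emptyset$ have $U=V=\emptyset$ and $\lambda=\mathrm{Leb}$.

Before stage $k$, the instances $I_\Gamma$ with $\Gamma\subseteq\{1,\dots,k-1\}$ have been built. In each of them, $U$ is a finite subset of $[p_{k-1},1)$. Its law $\lambda$ equals $\mathrm{Leb}$ on $[0,p_{k-1})$ and dominates a positive multiple of $\mathrm{Leb}$. Choose a power of two
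$$p_k\le\min\big(p_{k-1}/2,\ 4^{-k}/(10n_{k-1})\big),$$
and mark each of these finitely many instances with $J_k=[p_k,2p_k)$. The marked instances satisfy (6) for every modulus. So there is $n_k>n_{k-1}$ such that $\Pr(H_{n_k})\ge0.9$ in all of them.

Put $\theta_k=1/(20n_k)$. Return to the unmarked $I_\Gamma$, draw $20n_k^2$ independent uniform points from $J_k$, and add them to both $U$ and $V$. On $J_k$, replace $\lambda$ by $\theta_k\mathrm{Leb}$ plus $(1-\theta_k)p_k$ times the empirical law of these points. The result is a random plain instance.

We can couple $n_k$ records from this random instance with $n_k$ records from the marked one. They agree almost surely unless a record uses the $\theta_k$ component or two records select the same random point. These exceptions have probability at most $0.1$. Hence some fixed choice of points gives $\Pr(H_{n_k})\ge0.8$. This choice defines $I_{\Gamma\cup\{k\}}$, which has the properties needed for the next stage.

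For infinite $\Gamma$, perform the successive modifications along $\Gamma$. They act on disjoint intervals and produce a plain instance $I_\Gamma$ of full support. For $k\in\Gamma$, the later stages change the law of $n_k$ records by at most $n_k\sum_{l>k}p_l\le0.1$ in total variation. So $\Pr(H_{n_k})\ge0.7$ for all $k\in\Gamma$, and the learner fails on $I_\Gamma$.

*The envelope.* Let $\delta_k=\theta_kp_k$, which decreases to zero. Given $\omega\in\Omega$, set $\Gamma=\{k:\omega(\delta_k)\ge2^{-k}\}$. Concavity and monotonicity give $\omega(y)\ge\omega(\delta_k)\min(1,y/\delta_k)$. In $I_\Gamma$ we therefore have
$$\mathrm{Leb}(E)\le\lambda(E)+\sum_{k\in\Gamma}p_k\min\big(1,\lambda(E)/\delta_k\big)\le2\,\omega(\lambda(E)).$$
Thus $I_\Gamma$ satisfies (6), and the learner succeeds on it. It follows that $\Gamma$ is finite. For all large $k$ and all $y\in[\delta_{k+1},\delta_k]$, we obtain $\omega(y)<2^{-k}$. Consequently
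$$\omega^*(y)=y+\sum_{k\ge1}2^{-k}\min(1,y/\delta_{k+1})$$
is an envelope of $\Omega$. ∎

### 6.2 Unpaired experience

An *envelope* of a set $\mathcal A$ of rates is a rate $\alpha^*$ with $\alpha=O(\alpha^*)$ for every $\alpha\in\mathcal A$.

**Theorem 3.** Fix a modulus and a nonempty set $\mathcal A$ of rates. Consider unpaired experience from the instances with finite quotients that satisfy (I) and have $\beta=O(\alpha)$ for some $\alpha\in\mathcal A$.

(a) If $\mathcal A$ has an envelope, one algorithm achieves the conclusions of Theorem 1 on all of them.

(b) Otherwise, there is a compact state space on which no learner converges on all such instances, and no learner counts on all of them. This remains true with one action and at most five blocks.

*Proof.* Part (a) is Corollary 2. For (b), we again derive an envelope from a successful learner.

*The instances.* Let $S$ consist of $\{0,1\}^{\mathbb N}$, with its usual ultrametric, and two isolated points $\bot$ and $\top$. Fix any dense sequence. Write $[v]$ for the cylinder of sequences with prefix $v$, and $\lambda$ for the fair coin measure. Let $\mu$ be $\lambda/2$ on sequences, with mass $1/4$ on each of $\bot$ and $\top$.

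The states $\bot$ and $\top$ are absorbing, with rewards $1/2$ and $1$. A sequence $s$ has reward $0$. It moves to $\top$ with probability $q(s)$, and to $\bot$ otherwise. Condition (1) holds with $C=5$.

A *plain* instance has $q=\mathbf 1_U$, where $[1]\subseteq U\subseteq[1]\cup[00]$ and $\lambda(U\cap[00])\le1/16$. It has four blocks. *Marking* it with $\theta\in(0,1)$ sets $q=\theta$ on $[00]\setminus U$, which gives five blocks. For any fixed length and all large $m$, every cell is $\{\bot\}$, is $\{\top\}$, or lies inside one cylinder of that length. So if $U$ is a finite union of cylinders, the marked instance has $\beta(m)=0$ for large $m$, and the learner succeeds on it.

For a learner that counts, let $H_n$ be the event that it outputs at least five blocks. For a learner that converges, let $H_n$ be the event that it groups together less than half of $[00]\times[01]$, measured by $\lambda\otimes\lambda$. The true fraction is $0$ in marked instances and at least $3/4$ in plain ones. Success again forces $\Pr(H_n)\to1$ and $\Pr(H_n)\to0$, respectively.

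*The construction.* Start with $U_\emptyset=[1]$ and $n_0=1$. At stage $k$, put $p_k=4^{-k}/(10n_{k-1})$. Mark the instance of each $U_\Gamma$, $\Gamma\subseteq\{1,\dots,k-1\}$, with $\theta_k=p_k/10$. Choose $n_k>n_{k-1}$ so that $\Pr(H_{n_k})\ge0.9$ in all these marked instances.

Divide $[00]$ into at least $10n_k^2$ cylinders of equal length. Add each of them to $U_\Gamma$ independently with probability $\theta_k$. Given sampled states of which no two share one of these cylinders, the outcomes have the same joint law as in the marked instance. Two of the $n_k$ states share such a cylinder with probability at most $0.1$. By Markov's inequality, the added $\lambda$-mass exceeds $p_k$ with probability at most $0.1$. So some fixed choice adds mass at most $p_k$ and has $\Pr(H_{n_k})\ge0.7$. Call the resulting set $U_{\Gamma\cup\{k\}}$.

For infinite $\Gamma$, let $U_\Gamma$ be the increasing union along $\Gamma$. All these instances are plain, because $\sum_kp_k\le1/30$. Later stages again change probabilities at time $n_k$ by at most $0.1$. Hence $\Pr(H_{n_k})\ge0.6$ for $k\in\Gamma$, and the learner fails whenever $\Gamma$ is infinite.

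*The envelope.* Choose $m_0<m_1<\cdots$ with the following property. For $m\ge m_k$, both $\{\bot\}$ and $\{\top\}$ are cells, and every set built by stage $k$ is a union of cells.

Given $\alpha\in\mathcal A$, let $\Gamma=\{k\ge1:\alpha(m_k)\ge2^{-k}\}$. For $m\ge m_0$, the instance of $U_\Gamma$ has
$$\beta(m)\le\sum_{k\in\Gamma:\,m_k>m}p_k\le\sum_{k\ge1}4^{-k}2^k\alpha(m)=\alpha(m).$$
The learner therefore succeeds on it, so $\Gamma$ is finite. Thus the rate that equals $1$ below $m_1$ and $2^{-k}$ on $[m_k,m_{k+1})$ is an envelope. ∎

### 6.3 Failure probability

**Proposition 1.** Suppose a learner with paired experience counts on every instance that has a finite quotient and satisfies (1) with $\omega(y)=y$. Then on some instance with three blocks, it returns the wrong number of blocks with probability at least $e^{-o(n)}$.

*Proof.* We use the standard change of measure argument on the space of Subsection 6.2. Let $\Pr_0$ correspond to $q\equiv1/2$, which has three blocks. For $0<\gamma<1/2$, let $\Pr_\gamma$ correspond to raising $q$ by $\gamma$ on $[00]$, which gives four blocks.

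The Kullback–Leibler divergence of one paired record under $\Pr_\gamma$ from its law under $\Pr_0$ is at most $\frac18\cdot2\cdot4\gamma^2=\gamma^2$. Let $H_n=\{|\hat B_n|=4\}$. The data processing inequality gives
$$\Pr\nolimits_\gamma(H_n)\,\log\frac1{\Pr_0(H_n)}\le n\gamma^2+\log2.$$
Since $\Pr_\gamma(H_n)\to1$, we obtain $\limsup_n\frac1n\log(1/\Pr_0(H_n))\le\gamma^2$. Let $\gamma\to0$. ∎

### 6.4 Discussion

The first two questions have the same answer: learning is possible exactly when an envelope exists. The set of all moduli has none, since $y+\sqrt{\omega^*(y)}$ is never $O(\omega^*(y))$. So if the positivity assumption of [4] is read as full support in a continuous space, no algorithm can guarantee minimality. This holds even if the measure on the left of (1) is assumed to be absolutely continuous with respect to each $\mu(\cdot\times\{a\})$.

The set of all rates has no envelope either. Paired outcomes therefore cannot be removed from Theorem 1 without adding an assumption.

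For the third question, a slowly decreasing $\varepsilon_n$ in Theorem 1(c) attains any prescribed rate $e^{-o(n)}$, and Proposition 1 excludes an exponential rate.

Our guarantees are asymptotic. The sample size at which they take effect depends on the instance and the shifts, and it can be large because the error bounds compound across rounds. For a single trajectory, we prove convergence of the partition only on the observed pairs. We have not evaluated the algorithm experimentally.

## 7 Conclusion

Certified Partition Iteration strengthens the correctness theorem of Biza and Platt by recovering the coarsest partition, allowing stochastic dynamics and trajectory data, and identifying the structure of a finite quotient after finitely many samples. It replaces tuned thresholds with error bounds computed from the experience. The converses show that, among families of coverage moduli and of roughness rates, the algorithm handles every family that any learner can handle.

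## References

[1] A. Antos, L. Devroye, L. Györfi. Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 21, 1999.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[3] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14, 2020.

[4] O. Biza, R. Platt. Online abstraction with MDP homomorphisms for deep learning. AAMAS, 2019. arXiv:1811.12929.

[5] D. Blackwell. On a class of probability spaces. Third Berkeley Symposium on Mathematical Statistics and Probability, 1956.

[6] A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics* 22, 1994.

[7] J. Desharnais, A. Edalat, P. Panangaden. Bisimulation for labelled Markov processes. *Information and Computation* 179, 2002.

[8] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.

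[9] R. Givan, T. Dean, M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147, 2003.

[10] L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research* 22, 2021.

[11] Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. arXiv:2208.08480, 2022.

[12] N. Jiang, A. Kulesza, S. Singh. Abstraction selection in model-based reinforcement learning. ICML, 2015.

[13] D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. ICML, 2024.

[14] L. Lehnert, M. Frank, M. Littman. Reward-predictive clustering. arXiv:2211.03281, 2022.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.

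[16] B. Ravindran. *An Algebraic Approach to Abstraction in Reinforcement Learning*. PhD thesis, University of Massachusetts Amherst, 2004.

[17] J. Taylor, D. Precup, P. Panangaden. Bounding performance loss in approximate MDP homomorphisms. NeurIPS, 2008.

[18] A. Wolfe, A. Barto. Decision tree methods for finding reusable MDP homomorphisms. AAAI, 2006.

[19] A. Zhang, M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920, 2018.
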